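\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\def\O{\Omega}
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\C{\mathcal{C}}
\def\SS{\mathcal{S}}
\def\eps{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{conj}[teo]{Conjecture}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Sharp inequalities between the torsional rigidity\\ and the Dirichlet spectrum of a planar domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Kohler-Jobin inequality for the whole Dirichlet spectrum: among simply connected planar domains of given torsional rigidity, the disk maximizes $\sum_k\lambda_k^{-2}$. For convex domains we also prove the sharp reverse inequality, with thin rectangles as asymptotic extremals. It follows that the spectrum of a convex planar domain determines its torsional rigidity to within four per cent.
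\end{abstract}

\section{Introduction}\label{sintro}

Let $\O\subset\R^2$ be an open set with Dirichlet Green function $G_\O$. Its {\it torsional rigidity} is
$$T(\O)=\int_\O\int_\O G_\O(x,y)\,dx\,dy,$$
that is, the integral of the solution of $-\Delta w=1$ which vanishes on $\partial\O$. If $T(\O)$ is finite, then the Dirichlet Laplacian has discrete spectrum $\lambda_1(\O)\le\lambda_2(\O)\le\cdots$, and we set
$$Z(\O)=\sum_{k=1}^\infty\lambda_k(\O)^{-2}=\int_\O\int_\O G_\O(x,y)^2\,dx\,dy.$$

Much is known about the relation between $T$ and the {\it first} eigenvalue. Kohler-Jobin \cite{KJ} proved the conjecture of P\'olya and Szeg\H{o} \cite{PS} that the disk maximizes $\lambda_1^{-2}/T$. Van den Berg, Buttazzo and Velichkov \cite{BBV} studied optimization problems involving both quantities, with balls and thin slabs as the main competitors; for later developments see \cite{BBP}, \cite{BFNT}, \cite{LZ}.

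Less is known about the rest of the spectrum. It does not determine $T$, since there are isospectral planar sets with different torsional rigidities \cite{CM}. On the other hand, a heat kernel argument of van den Berg and Iversen \cite{BI} gives a trace inequality, stated as Theorem 5.4 in \cite{BBV}, which in the plane reads
\begin{equation}\label{old}
Z(\O)\le\frac1\pi\,T(\O).
\end{equation}
Related estimates between heat trace and heat content can be found in \cite{BHV}. The paper \cite{BBV} closes by observing that the bound for $\lambda_1$ obtained from \eqref{old} misses the Kohler-Jobin constant by a large factor. This raises two questions: what is the sharp form of \eqref{old}, and how accurately does the spectrum determine the torsional rigidity?

We answer the first question for simply connected domains, and we find the exact range of $Z/T$ for convex ones. Our main result, Theorem \ref{main}, is that
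\begin{equation}\label{new}
0.1163\ldots=\frac{3\zeta(3)}{\pi^3}<\frac{Z(\O)}{T(\O)}\le\frac\pi6-\frac5{4\pi}=0.1257\ldots,
\end{equation}
where $\zeta$ is the Riemann zeta function. The upper bound holds for every simply connected domain, with equality only for disks. The lower bound holds for every bounded convex domain and is approached by thin rectangles. Thus $8.26\,Z(\O)$ differs from $T(\O)$ by less than $4\%$, whatever the shape of the convex domain $\O$.

Two groups of earlier results are closest to \eqref{new}.

\medskip{\it Isoperimetric inequalities for $Z$.} The disk maximizes $Z$ for given area (Luttinger \cite{Lu}), and minimizes it for given maximal conformal radius (P\'olya and Schiffer \cite{PSc}; see also Dittmar \cite{Di}). Together with the Saint-Venant inequality, the upper bound in \eqref{new} implies Luttinger's bound for simply connected domains, just as the Kohler-Jobin inequality implies that of Faber and Krahn.

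\medskip{\it Two-sided estimates for $T$.} Let $R_\O(y)$ be the conformal radius of a simply connected domain at $y$, and let $I(\O)=\int_\O R_\O^2\,dy$. Avkhadiev \cite{Av} proved that $I/4\le T\le I$, and Salahudinov \cite{Sa} found the sharp lower bound $T\ge3I/8$. Our method recovers the latter, and gives the sharp upper bound $T<\pi^2I/24$ for convex domains.

\medskip We use no rearrangement. Expressing $T$ through the Taylor coefficients of a Riemann map is classical \cite{PS}. Here we average the squared coefficients over the centre of the map, and show that the averages obey two monotonicity laws. One of them is an equality for the disk, and the other becomes an equality in the limit of thin rectangles.

\section{Statement of the problem}\label{sposit}

Let $\SS$ be the class of non-empty open sets $\O\subset\R^2$ with $T(\O)<\infty$ whose components are simply connected. No boundedness or boundary regularity is assumed. We want to maximize
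$$F(\O)=\frac{Z(\O)}{T(\O)}$$
on $\SS$, and to find its range on bounded convex domains. We identify $\R^2$ with $\mathbb C$ and denote the unit disk by $\D$.

\begin{oss}\label{facts}
We shall use these standard properties.
\begin{itemize}
\item[i)] Both $T$ and $Z$ increase with the set, are additive on disjoint unions, and are homogeneous of degree $4$ under dilations.
\item[ii)] The Saint-Venant inequality states that $T(\O)\le|\O|^2/(8\pi)$, with equality for disks.
\item[iii)] If $g(z)=\sum_{n\ge0}a_nz^n$ is univalent in $\D$, then $|a_2|\le2|a_1|$. If in addition $g(\D)$ is convex, then $\operatorname{Re}(1+zg''/g')>0$ in $\D$. See Chapter 2 of \cite{Du}.
\end{itemize}
\end{oss}

Let $\O\ne\mathbb C$ be a simply connected domain and let $f:\D\to\O$ be a conformal bijection. For $\xi\in\D$ we expand the Riemann map centred at $f(\xi)$:
\begin{equation}\label{fxi}
f_\xi(z)=f\Big(\frac{z+\xi}{1+\bar\xi z}\Big)=\sum_{n=0}^\infty a_n(\xi)z^n.
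\end{equation}
In particular $a_1(\xi)=(1-|\xi|^2)f'(\xi)$, and $|a_1(\xi)|=R_\O(f(\xi))$. Let $d\mu=(1-|\xi|^2)^{-2}\,d\xi$, where $d\xi$ is Lebesgue measure. The substitution $y=f(\xi)$ gives $dy=|a_1|^2\,d\mu$. Hence the numbers
\begin{equation}\label{An}
A_n=\int_\D|a_1a_n|^2\,d\mu,\qquad n\ge1,
\end{equation}
are the integrals of $|a_n|^2$ over all centres $y\in\O$, and $A_1=I(\O)$. They determine all the moments
$$M_q(\O)=\int_\O\int_\O G_\O(x,y)^q\,dx\,dy.$$

\begin{prop}\label{series}
For every $q\ge0$,
\begin{equation}\label{Mq}
M_q(\O)=\frac{\pi\,\Gamma(q+1)}{(4\pi)^q}\sum_{n=1}^\infty n^{1-q}A_n.
\end{equation}
In particular,
\begin{equation}\label{TZ}
T(\O)=\frac14\sum_{n=1}^\infty A_n,\qquad Z(\O)=\frac1{8\pi}\sum_{n=1}^\infty\frac{A_n}n.
\end{equation}
\end{prop}

\begin{proof}
Let $y=f(\xi)$. By conformal invariance, $G_\O(f_\xi(z),y)=-(2\pi)^{-1}\log|z|$. We substitute $x=f_\xi(z)$ and apply Parseval's formula on the circles $|z|=e^{-t}$. This gives
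$$\int_\O G_\O(x,y)^q\,dx=2\pi\sum_{n=1}^\infty n^2|a_n(\xi)|^2\int_0^\infty\Big(\frac t{2\pi}\Big)^qe^{-2nt}\,dt
=\frac{\pi\,\Gamma(q+1)}{(4\pi)^q}\sum_{n=1}^\infty n^{1-q}|a_n(\xi)|^2.$$
Now integrate with respect to $dy=|a_1|^2\,d\mu$. All terms are non-negative.
\end{proof}

\begin{oss}\label{disk}
For $f(z)=z$ we have $a_n=(1-|\xi|^2)(-\bar\xi)^{n-1}$ when $n\ge1$, so that
$$A_n(\D)=\frac{2\pi}{n(n+1)(n+2)}.$$
By partial fractions,
$$\sum_{n=1}^\infty\frac1{n(n+1)(n+2)}=\frac14,\qquad
\sum_{n=1}^\infty\frac1{n^2(n+1)(n+2)}=\frac{\pi^2}{12}-\frac58.$$
Thus \eqref{TZ} returns the known values $T(\D)=\pi/8$ and $Z(\D)=\pi^2/48-5/32$.
\end{oss}

\section{Sharp inequalities between torsion and spectrum}\label{sineq}

Set
$$\C_+=F(\D)=\frac\pi6-\frac5{4\pi},\qquad\C_-=\frac{\zeta(3)}{2\pi\zeta(2)}=\frac{3\zeta(3)}{\pi^3}.$$

\begin{teo}\label{main}
\begin{itemize}
\item[(i)] For every $\O\in\SS$,
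$$\sum_{k=1}^\infty\lambda_k(\O)^{-2}\le\C_+\,T(\O).$$
Equality holds if and only if every component of $\O$ is a disk.
\item[(ii)] For every bounded convex domain $\O\subset\R^2$,
$$\sum_{k=1}^\infty\lambda_k(\O)^{-2}>\C_-\,T(\O).$$
The constant is optimal: the rectangles $Q_L=(0,1)\times(0,L)$ satisfy $F(Q_L)\to\C_-$ as $L\to\infty$.
\end{itemize}
\end{teo}

For comparison, $F\approx0.1240$ for a square and $F\approx0.1217$ for an equilateral triangle. The theorem rests on the following two monotonicity laws, which are proved in Section \ref{sconf}.

\begin{teo}\label{coeff}
Let $\O$ be a simply connected domain with $T(\O)<\infty$.
\begin{itemize}
\item[(i)] The sequence $n(n+1)(n+2)A_n$ is non-decreasing. It is constant if and only if $\O$ is a disk.
\item[(ii)] If $\O$ is bounded and convex, then the sequence $n^2A_n$ is non-increasing and is not constant.
\end{itemize}
\end{teo}

We combine them with Chebyshev's sum inequality, in the following form.

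\begin{lemma}\label{cheb}
Let $p_n,r_n,\phi_n$ be positive sequences such that $\sum p_n$ and $\sum p_nr_n$ converge and $\phi_n$ is strictly decreasing. If $r_n$ is non-decreasing, then
$$\frac{\sum p_nr_n\phi_n}{\sum p_nr_n}\le\frac{\sum p_n\phi_n}{\sum p_n}.$$
If $r_n$ is non-increasing, the inequality is reversed. In both cases equality holds if and only if $r_n$ is constant.
\end{lemma}

\begin{proof}
All the series converge absolutely, and
$$\sum p_nr_n\phi_n\sum p_n-\sum p_nr_n\sum p_n\phi_n=\sum_{m<n}p_mp_n(r_m-r_n)(\phi_m-\phi_n).$$
The terms on the right all have the same sign.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By additivity we may assume that $\O$ is connected. Then \eqref{TZ} gives
$$2\pi F(\O)=\sum_{n=1}^\infty\frac{A_n}n\bigg/\sum_{n=1}^\infty A_n.$$
For (i), apply Lemma \ref{cheb} with $\phi_n=1/n$, $p_n=1/(n(n+1)(n+2))$ and $r_n=A_n/p_n$. By Theorem \ref{coeff}(i) and Remark \ref{disk} we get $F(\O)\le F(\D)$, with equality exactly for disks.

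For (ii), take $p_n=n^{-2}$ instead. Theorem \ref{coeff}(ii) gives $2\pi F(\O)>\zeta(3)/\zeta(2)$. To see that this is optimal, note that
$$Z(Q_L)=\frac1{\pi^4}\sum_{k,l\ge1}\Big(k^2+\frac{l^2}{L^2}\Big)^{-2}
\le\frac L{\pi^4}\sum_{k\ge1}\int_0^\infty\frac{ds}{(k^2+s^2)^2}=\frac{\zeta(3)L}{4\pi^3}.$$
By Proposition 3.1 of \cite{BBV}, $T(Q_L)\ge L/12-11/180$ for $L\ge1$. Hence $\limsup_{L\to\infty}F(Q_L)\le\C_-$.
\end{proof}

The same argument compares any two moments of the Green function.

\begin{teo}\label{moments}
Let $\O$ be a simply connected domain of finite measure, and let $0\le p<q$. Then
\begin{equation}\label{chain}
\frac{I(\O)}{I(\D)}\le\frac{M_q(\O)}{M_q(\D)}\le\frac{M_p(\O)}{M_p(\D)},
\end{equation}
and both inequalities are strict unless $\O$ is a disk. If $\O$ is bounded and convex and $p>0$, then
\begin{equation}\label{chain2}
\frac{M_q(\O)}{M_p(\O)}>(4\pi)^{p-q}\,\frac{\Gamma(q+1)\zeta(q+1)}{\Gamma(p+1)\zeta(p+1)},
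\qquad T(\O)<\frac{\pi^2}{24}\,I(\O).
\end{equation}
Both constants in \eqref{chain2} are approached by $Q_L$ as $L\to\infty$.
\end{teo}

\begin{proof}
By Theorem \ref{coeff}(i), $A_n(\O)/A_n(\D)\ge I(\O)/I(\D)$. Together with \eqref{Mq} this gives the first inequality in \eqref{chain}. The second one is Lemma \ref{cheb} with $p_n=n^{1-p}A_n(\D)$, $r_n=A_n(\O)/A_n(\D)$ and $\phi_n=n^{p-q}$. For the first inequality in \eqref{chain2} take $p_n=n^{-1-p}$ and $r_n=n^2A_n$. The second one follows from $A_n\le A_1/n^2$ and \eqref{TZ}. Strictness follows in each case from Theorem \ref{coeff}.

For the last assertion let $\beta_n=n^2A_n/A_1\in(0,1]$ and $m=\zeta(3)/\zeta(2)>1/2$. Since $\sum(1/n-m)n^{-2}=0$ and $\beta_1=1$,
$$\sum_{n\ge2}\Big(m-\frac1n\Big)\frac{1-\beta_n}{n^2}=\frac{8\pi(Z-\C_-T)}{A_1}\le\frac{\pi^3}3\,(F-\C_-).$$
For $\O=Q_L$ the right-hand side tends to zero. Hence $\beta_n\to1$ for each $n$, and we conclude by dominated convergence in \eqref{Mq}.
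\end{proof}

Taking the exponents $0$, $1$ and $2$ in \eqref{chain} we obtain
$$\frac3\pi\,I(\O)\le\frac{Z(\O)}{Z(\D)}\le\frac8\pi\,T(\O)\le\frac{|\O|^2}{\pi^2}.$$
This chain contains the inequalities of Saint-Venant, Luttinger and Salahudinov for simply connected domains. It also contains the P\'olya--Schiffer bound for $Z$. Indeed, $|f_\xi'|^4$ is subharmonic, so that $I(\O)=\int_\D(1-|z|^2)^2|f_\xi'|^4\,dz\ge\frac\pi3R_\O(f(\xi))^4$ for every $\xi$.

Our proof needs a Riemann map and says nothing about domains with holes. We expect that holes do not raise the maximum.

\begin{conj}
The inequality $Z(\O)\le\C_+T(\O)$ holds for every open set $\O\subset\R^2$ with finite torsional rigidity.
\end{conj}

\section{The attainable set}\label{sattain}

Theorem \ref{main} determines which pairs $(T,Z)$ occur for convex domains. Let
$$E=\big\{(T(\O),Z(\O))\ :\ \O\subset\R^2\hbox{ is a bounded convex domain}\big\}.$$

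\begin{teo}
We have $E=\{(x,y)\ :\ x>0,\ \C_-x<y\le\C_+x\}$.
\end{teo}

\begin{proof}
One inclusion is Theorem \ref{main}. For the other, translate $Q_L$ so that it is centred at the origin, and consider the Minkowski sums $\O_t=(1-t)\D+tQ_L$, $0\le t\le1$. Given $\eps\in(0,1)$, we have $(1-\eps)\O_s\subset\O_t\subset(1+\eps)\O_s$ when $|t-s|$ is small. By Remark \ref{facts} i), the map $t\mapsto F(\O_t)$ is continuous. Since $L$ is arbitrary, $F$ takes every value in $(\C_-,\C_+]$. A dilation then gives any prescribed value of $T$.
\end{proof}

The upper bound also solves a class of optimization problems of the kind posed in \cite{BBV}, where the cost is not monotone with respect to inclusion.

\begin{teo}
Let $\Phi(a,b)$ be non-increasing in $a$, with no monotonicity assumed in $b$. Then
$$\inf\big\{\Phi(Z(\O),T(\O))\ :\ \O\in\SS,\ |\O|\le1\big\}=\inf\Big\{\Phi(\C_+b,b)\ :\ 0<b\le\frac1{8\pi}\Big\}.$$
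If the infimum on the right is attained, then a disk is optimal on the left.
\end{teo}

\begin{proof}
Given an admissible $\O$, let $B$ be a disk with $T(B)=T(\O)$. Then $|B|\le|\O|$ by Remark \ref{facts} ii), and $Z(B)\ge Z(\O)$ by Theorem \ref{main}. So $B$ is admissible and its cost is no larger. On disks of measure at most $1$, the torsional rigidity takes all values in $(0,1/(8\pi)]$.
\end{proof}

The minimizers of $l\lambda_k+T$, $l>0$, under the constraint $|\O|\le1$ are found in \cite{BBV} for $k=1,2$, and the case $k\ge3$ is left open there. We do not identify these minimizers. For small $l$, however, we locate the optimal value in $\SS$ to within twelve per cent, for every $k$. Below $j_{0,1}$ is the first positive zero of the Bessel function $J_0$.

\begin{teo}\label{higher}
For every $\O\in\SS$ and $k\ge1$,
\begin{equation}\label{lk}
\lambda_k(\O)^2\,T(\O)\ge\frac{32}{27\,\C_+}\,k>9.42\,k.
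\end{equation}
If $0<l\le(2\pi kj_{0,1})^{-2}$, there is a union $U$ of $k$ disjoint equal disks with $|U|\le1$ such that
$$l\lambda_k(U)+T(U)\le1.12\,\inf\big\{l\lambda_k(\O)+T(\O)\ :\ \O\in\SS\big\}.$$
\end{teo}

\begin{proof}
Let $N_2(z)=\sum_j(z-\lambda_j)_+^2$. For a bounded planar domain, $N_2(z)/z^3$ is non-decreasing in $z>0$ (Harrell and Hermi \cite{HH}). The same holds for $\O$: sum over the components of $\O\cap\{|x|<r\}$ and let $r\to\infty$, so that the eigenvalues decrease to those of $\O$.

By scaling assume that $\lambda_k=1$. Then $N_2(z)\ge k(z-1)^2$ on $[1,3]$, and hence $N_2(z)\ge4kz^3/27$ for $z\ge3$. Therefore
$$Z(\O)=12\int_0^\infty\frac{N_2(z)}{z^5}\,dz\ge12k\Big(\frac4{81}+\frac4{81}\Big)=\frac{32}{27}\,k,$$
and \eqref{lk} follows from Theorem \ref{main}(i).

By the arithmetic-geometric mean inequality, $l\lambda_k+T\ge3(l^2\lambda_k^2T/4)^{1/3}$, with equality when $l\lambda_k=2T$. Let $U$ consist of $k$ disks of radius $r$, where $r^6=4lj_{0,1}^2/(\pi k)$. Then equality holds for $U$, and $|U|\le1$ by the assumption on $l$. Finally $\lambda_k(U)^2T(U)=\pi j_{0,1}^4k/8<13.14\,k$, and $(13.14/9.42)^{1/3}<1.12$.
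\end{proof}

\section{Torsional rigidity and conformal mapping}\label{sconf}

It remains to prove Theorem \ref{coeff}. Throughout this section $\O=f(\D)$ has finite torsional rigidity, and $\langle u,v\rangle=\int_\D u\bar v\,d\mu$, with norm $\|\cdot\|$. Along with $A_n=\|a_1a_n\|^2$ we consider
$$B_n=\langle a_2a_n,a_1a_{n+1}\rangle,\qquad C_n=\|a_2a_n\|^2,\qquad n\ge1.$$
The $A_n$ are finite by \eqref{TZ}. Since $|a_2|\le2|a_1|$, all the products $a_1a_n$ and $a_2a_n$ with $n\ge1$ belong to $L^2(\mu)$. Terms carrying a factor $n-1$ are to be omitted when $n=1$.

The key fact is that $B_n$ and $C_n$ are linear combinations of the $A_n$. Up to factorials, the $a_n$ are the invariant derivatives of Peschl and Minda (see \cite{KS}), and the operators used below are the classical raising and lowering operators of the hyperbolic plane.

\begin{lemma}\label{ident}
For every $n\ge1$ the number $B_n$ is real, and
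\begin{align}
2B_n+(n+1)A_{n+1}&=nA_n,\label{id1}\\
2C_n+(n+1)B_n&=A_n+(n-1)B_{n-1}.\label{id2}
\end{align}
Consequently $A_1=4A_2$, and
\begin{equation}\label{id3}
4C_n=(n+1)^2A_{n+1}-2(n^2-1)A_n+(n-1)^2A_{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=1-|\xi|^2$, and let $\partial,\bar\partial$ be the Wirtinger derivatives in $\xi$. Differentiating \eqref{fxi} gives
$$\rho\,\partial f_\xi(z)=(1+\bar\xi z)f_\xi'(z),\qquad\rho\,\bar\partial f_\xi(z)=-z(z+\xi)f_\xi'(z),$$
where the prime is the derivative in $z$. Define
$$D^+_m=\rho\,\partial-m\bar\xi,\qquad D^-_m=-\rho\,\bar\partial-m\xi.$$
Comparing the coefficients of $z^n$ we find
$$D^+_na_n=(n+1)a_{n+1},\qquad D^-_na_n=(n-1)a_{n-1},\qquad n\ge1.$$
Since $D^\pm_{m+n}(uv)=(D^\pm_mu)v+u\,D^\pm_nv$, it follows that
\begin{equation}\label{ladder}
\begin{aligned}
D^+_{n+1}(a_1a_n)&=2a_2a_n+(n+1)a_1a_{n+1},\\
D^-_{n+2}(a_1a_{n+1})&=n\,a_1a_n,\\
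D^-_{n+2}(a_2a_n)&=a_1a_n+(n-1)a_2a_{n-1}.
\end{aligned}
\end{equation}

We claim that
\begin{equation}\label{adj}
\langle D^+_mu,v\rangle=\langle u,D^-_{m+1}v\rangle
\end{equation}
whenever $u,v$ are smooth and $u,v,D^+_mu,D^-_{m+1}v\in L^2(\mu)$. Indeed,
$$\partial\big(\rho^{-1}u\bar v\big)=\rho^{-2}\Big((D^+_mu)\bar v-u\,\overline{D^-_{m+1}v}\Big).$$
Choose $\chi\in C_c^\infty(\R)$ equal to $1$ near $0$, and let $\chi_j=\chi(j^{-1}\log\rho)$. Then $\chi_j$ has compact support in $\D$, tends to $1$ boundedly, and satisfies $\rho|\partial\chi_j|\le j^{-1}\sup|\chi'|$. We multiply the last identity by $\chi_j$ and integrate by parts. The left-hand side contributes at most $j^{-1}\sup|\chi'|\,\|u\|\,\|v\|$ in absolute value, and \eqref{adj} follows as $j\to\infty$.

Apply \eqref{adj} with $m=n+1$ and $u=a_1a_n$, using \eqref{ladder}. The choice $v=a_1a_{n+1}$ gives \eqref{id1}, which shows that every $B_n$ is real. The choice $v=a_2a_n$ then gives \eqref{id2}. Since $B_1=A_2$ by definition, \eqref{id1} yields $A_1=4A_2$. Finally \eqref{id3} is obtained by using \eqref{id1} to eliminate $B_n$ and $B_{n-1}$ from \eqref{id2}.
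\end{proof}

\begin{proof}[Proof of Theorem \ref{coeff}(i)]
The coefficients of a M\"obius map form a geometric progression. We measure the departure from this by
$$s_n=a_1a_{n+1}-a_2a_n,\qquad\eps_n=A_{n+1}-B_n.$$
By \eqref{id1}, $2\eps_n=(n+3)A_{n+1}-nA_n$. So the sequence $\gamma_n=n(n+1)(n+2)A_n$ satisfies
\begin{equation}\label{gamma}
\gamma_{n+1}-\gamma_n=2(n+1)(n+2)\,\eps_n.
\end{equation}
Subtracting \eqref{id1} from \eqref{id2} gives
$$2(C_n-B_n)=(n+1)\eps_n-(n-1)\eps_{n-1}.$$
On the other hand $\|s_n\|^2=A_{n+1}-2B_n+C_n=\eps_n+(C_n-B_n)$. Hence
\begin{equation}\label{rec}
(n+3)\,\eps_n=(n-1)\,\eps_{n-1}+2\|s_n\|^2.
\end{equation}
Since $\eps_1=0$, induction shows that $\eps_n\ge0$ for all $n$. By \eqref{gamma}, $\gamma_n$ is non-decreasing.

If $\gamma_n$ is constant, then $2\|s_2\|^2=5\eps_2=0$. Let $S_f$ denote the Schwarzian derivative of $f$. By its chain rule,
\begin{equation}\label{schw}
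6s_2(\xi)=a_1(\xi)^2S_{f_\xi}(0)=a_1(\xi)^2(1-|\xi|^2)^2S_f(\xi).
\end{equation}
Thus $S_f=0$ and $f$ is a M\"obius map, so $\O$ is a disk or a half-plane. The half-plane has infinite torsional rigidity. Conversely, $\gamma_n$ is constant for a disk by Remark \ref{disk}.
\end{proof}

For the convex case we need a coefficient inequality going back to Rogosinski \cite{Ro} and Clunie \cite{Cl}.

\begin{lemma}\label{rog}
Let $U=\sum U_nz^n$, $W=\sum W_nz^n$ and $\theta$ be holomorphic in $\D$, with $U=\theta W$ and $|\theta|\le1$. Then for every $N$ and every positive non-increasing sequence $t_n$,
$$\sum_{n\le N}t_n|U_n|^2\le\sum_{n\le N}t_n|W_n|^2.$$
\end{lemma}

\begin{proof}
The functions $U$ and $\theta\sum_{n\le N}W_nz^n$ have the same coefficients up to order $N$. Parseval's formula therefore gives the assertion for $t_n=1$. The general case follows by summation by parts.
\end{proof}

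\begin{proof}[Proof of Theorem \ref{coeff}(ii)]
Fix $\xi\in\D$ and write $g=f_\xi$. The function $P=1+zg''/g'$ has positive real part, and $P(0)=1$. By the Schwarz lemma,
$$\omega=\frac{P-1}{z(P+1)}=\frac{g''}{2g'+zg''}$$
is holomorphic in $\D$ with $|\omega|\le1$. Its value at the origin is $c=a_2/a_1$. A second application of the Schwarz lemma gives a holomorphic $\theta$ with $|\theta|\le1$ such that
\begin{equation}\label{pick}
\omega-c=z\,\theta\,(1-\bar c\,\omega).
\end{equation}
(If $|c|=1$, then $\omega$ is constant and we take $\theta=0$.) We have
$$zg''=\sum_{n\ge1}n(n+1)a_{n+1}z^n,\qquad z(2g'+zg'')=\sum_{n\ge1}n(n+1)a_nz^n.$$
Multiplying \eqref{pick} by $z(2g'+zg'')$ we obtain
\begin{equation}\label{UW}
\sum_{n\ge2}n(n+1)(a_{n+1}-ca_n)z^n=\theta\sum_{n\ge2}n(n-1)(a_{n-1}-\bar ca_n)z^n.
\end{equation}
Lemma \ref{rog}, with $t_n=1/n$ for $n\ge2$, now gives for every $N\ge2$
\begin{equation}\label{point}
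\sum_{n=2}^Nn\Big((n+1)^2|a_{n+1}-ca_n|^2-(n-1)^2|a_{n-1}-\bar ca_n|^2\Big)\le0.
\end{equation}

We integrate \eqref{point} over $\xi$ with respect to $|a_1|^2\,d\mu$. Since $ca_1=a_2$,
\begin{align*}
\int_\D|a_{n+1}-ca_n|^2|a_1|^2\,d\mu&=A_{n+1}-2B_n+C_n=(n+2)A_{n+1}-nA_n+C_n,\\
\int_\D|a_{n-1}-\bar ca_n|^2|a_1|^2\,d\mu&=A_{n-1}-2B_{n-1}+C_n=nA_n-(n-2)A_{n-1}+C_n,
\end{align*}
where we used \eqref{id1}. Put $b_n=n^2A_n$. The integral of the large bracket in \eqref{point} is
$$(n+2)b_{n+1}+(n-2)b_{n-1}-2n(n^2+1)A_n+4nC_n.$$
By \eqref{id3} this equals $2(n+1)b_{n+1}-4nb_n+2(n-1)b_{n-1}$. After multiplication by $n$ it becomes
$$2n(n+1)(b_{n+1}-b_n)-2(n-1)n(b_n-b_{n-1}).$$
The sum over $n$ telescopes, and $b_2=b_1$ by Lemma \ref{ident}. So the integral of the left-hand side of \eqref{point} is exactly
$$2N(N+1)(b_{N+1}-b_N).$$
This proves that $b_n$ is non-increasing.

Suppose that $b_3=b_2$. By continuity in $\xi$, equality then holds in \eqref{point} with $N=2$ for every $\xi$. The coefficients of $z^2$ in \eqref{UW} give
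$$3(a_3-ca_2)=\theta(0)(a_1-\bar ca_2),\qquad a_1-\bar ca_2=a_1(1-|c|^2).$$
Hence either $|c|=1$ or $\theta$ is a unimodular constant. In both cases $z\omega$ is a Blaschke product of degree at most two. The Herglotz measure of $P=(1+z\omega)/(1-z\omega)$ is then carried by at most two points $\eta_1,\eta_2$ of the unit circle. Integrating, we find
$$g'(z)=a_1(1-\bar\eta_1z)^{-2\tau}(1-\bar\eta_2z)^{-2(1-\tau)}$$
for some $\tau\in[0,1]$. One of the two exponents is at most $-1$, so $|\O|=\int_\D|g'|^2\,dz=\infty$. This contradicts the boundedness of $\O$. Therefore $b_3<b_2$, and the proof is complete.
\end{proof}

The recursion \eqref{rec} also provides a remainder term in Theorem \ref{main}(i).

\begin{teo}
If $f$ is univalent in $\D$ and $\O=f(\D)$ has finite torsional rigidity, then
$$\C_+T(\O)-Z(\O)\ge\frac{51-5\pi^2}{2160\,\pi}\int_\D|S_f|^2\,|f'|^4\,(1-|\xi|^2)^6\,d\xi.$$
\end{teo}

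\begin{proof}
Let $m=2\pi\C_+=\pi^2/3-5/2$ and $\kappa_n=(m-1/n)/(n(n+1)(n+2))$. Then $\kappa_n>0$ for $n\ge2$, and $\sum_{n\ge1}\kappa_n=0$ by Remark \ref{disk}. Hence
$$\sum_{n\ge3}\kappa_n=-\kappa_1-\kappa_2=\frac{51-5\pi^2}{72}.$$
By \eqref{gamma} and \eqref{rec} we have $\gamma_2=\gamma_1$, and $\gamma_n-\gamma_1\ge24\eps_2=\frac{48}5\|s_2\|^2$ for $n\ge3$. So \eqref{TZ} gives
$$8\pi(\C_+T-Z)=\sum_{n\ge3}\kappa_n(\gamma_n-\gamma_1)\ge\frac{2(51-5\pi^2)}{15}\,\|s_2\|^2.$$
The assertion follows from \eqref{schw}.
\end{proof}

\end{document}
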